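# The number of chosen plaintexts needed to beat message passing for nonlinearly encrypted signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fyodorov's model of encryption, a uniformly random unit vector in $\mathbb R^N$ is mapped to $M\approx\mu N$ values of independent isotropic Gaussian polynomials of fixed degree $L$. The result is corrupted by Gaussian noise of positive variance. We consider an attacker who has unlimited computing power, but learns about the key only by having adaptively chosen plaintexts encrypted. For all $\mu$ outside a countable set we prove the following. A polynomial-time decoder using $N(\log N)^{O(1)}$ plaintexts comes arbitrarily close to the squared overlap $q_*$ given by the message-passing recursion. Improving on $q_*$ by a small constant takes $\Theta(N^{k_*})$ plaintexts. Here $k_*$ is the lowest order at which an explicit function, built from the Taylor expansion of the covariance at $q_*$, becomes positive. If there is no such order, no estimator improves on $q_*$, even with the whole key. The exponent is at least $3$, and every value from $3$ to $L$ occurs. For linear-quadratic encryptions the polynomial-time decoder is optimal, and the noise threshold that Fyodorov predicted for least squares in the purely quadratic case holds for all estimators.

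## 1 Introduction

We study the model of symmetric key encryption introduced by Fyodorov [1]. A signal $s$, uniform on the unit sphere of $\mathbb R^N$, is encrypted by a random map $V=(V_1,\dots,V_M):\mathbb R^N\to\mathbb R^M$, which is the key. Its components are independent centred Gaussian polynomials with
$$\mathbb E\,V_i(x)V_i(x')=\Phi(x\cdot x'),\qquad \Phi(u)=\sum_{l=1}^Lc_lu^l,\quad c_l\ge0,\quad c_L>0. \tag{1}$$
The signal strength of [1] is absorbed into $\Phi$. The received ciphertext is
$$z=V(s)+b,\qquad b\sim\mathcal N(0,\sigma^2I_M).$$
Throughout, $\Phi$ and $\sigma>0$ are fixed, $N\to\infty$, and $M/N$ tends to the redundancy $\mu>0$. The quality of a unit vector estimator $\hat s$ is $p_N=\hat s\cdot s$. We measure it by $\mathbb Ep_N^2$, since for even $\Phi$ the sign of $s$ cannot be recovered.

Fyodorov computed the quality of the least-squares estimator by the replica method. For purely quadratic maps he found that it vanishes above a critical noise level, and he suggested that this could protect the signal from an eavesdropper. A claim of security, however, has to cover all estimators. It should also say what happens when the eavesdropper gains partial access to the key.

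The usual form of such access is a chosen plaintext attack. An *attack with $K$ queries* knows $z$, $\Phi$ and $\sigma$. It picks points $x_1,\dots,x_K\in\mathbb R^N$ one after another, receives the exact values $V(x_i)$, and outputs $\hat s$. It may use randomness and any amount of computation. Since $O(N^L)$ queries reveal the key, the question is how much of this budget is needed.

Several related problems have been studied. Bereyhi et al. [2] analysed Bayesian estimation of binary signals in this model by the replica method. Kamali and Urbani [3] treated gradient descent for quadratic maps by dynamical mean field theory. For systems without a hidden signal, Montanari and Subag [4] found the smallest residual reachable by Lipschitz algorithms.

In other estimation problems, approximate message passing is known to be optimal among first-order methods with a bounded number of iterations [5], and among polynomials of bounded degree [6]. Lower bounds of order $\log N$ on matrix-vector queries are known for principal component analysis [7]. These results do not determine the cost of going beyond message passing. For the present model we find that cost up to a constant factor.

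### 1.1 Main Results

Put
$$S(q)=\sigma^2+\Phi(1)-\Phi(q),\qquad f(q)=\frac{\mu\Phi'(q)}{S(q)+\mu\Phi'(q)},\qquad \mu_0(q)=\frac{q\,S(q)}{(1-q)\Phi'(q)}. \tag{2}$$
The map $q\mapsto f(q)$ is the message-passing recursion for the squared overlap, which we derive in Section 2. For $0<q<1$ we have $f(q)>q$ exactly when $\mu_0(q)<\mu$. The recursion therefore stalls at
$$q_*=\inf\{q\in(0,1):\mu_0(q)>\mu\}<1 .$$

Extend $\mu_0$ to $0$ by its limit, which may be infinite. Call $\mu$ *noncritical* in either of two cases:

- $\mu_0(0)>\mu$, so that $q_*=0$;
- $q_*>0$, $\mu_0<\mu$ on $[0,q_*)$, and $\mu_0'(q_*)>0$.

Since $\mu_0$ is a nonconstant rational function, all but finitely many $\mu$ are noncritical.

Let $S_k$ be the Taylor polynomial of degree $k$ of $S$ at $q_*$. For $q_*\le m<1$ define
$$\Psi_k(m)=\mu\log\frac{S(q_*)}{S_k(m)}+m-q_*+\log\frac{1-m}{1-q_*}. \tag{3}$$
These functions are nondecreasing in $k$, and $\Psi_k=\Psi_L$ for $k\ge L$. Set
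$$k_*=\min\{k\ge1:\ \Psi_k(m)\ge0\text{ for some }m\in(q_*,1)\}, \tag{4}$$
with $k_*=\infty$ if there is no such $k$.

**Theorem.** *Let $\mu$ be noncritical. Then $3\le k_*\le L$ or $k_*=\infty$, and the following hold.*

*(a) For every $\varepsilon>0$ there is an attack with $N(\log N)^{O(1)}$ queries and polynomially many arithmetic operations such that $\liminf\mathbb Ep_N^2\ge q_*-\varepsilon$.*

*(b) If $k_*<\infty$, every attack with $o(N^{k_*})$ queries has $\limsup\mathbb Ep_N^2\le q_*$. If $k_*=\infty$, this bound holds for every estimator that knows $z$ and the whole key.*

*(c) If $k_*<\infty$ and $\Psi_{k_*}$ takes a positive value, there is an attack with $O(N^{k_*})$ queries such that $\liminf\mathbb Ep_N^2>q_*$.*

*The noncritical $\mu$ for which $k_*<\infty$ but $\Psi_{k_*}$ takes no positive value form an at most countable set.*

In the situation of (c), for every small enough $\varepsilon>0$, the number of queries needed to reach $q_*+\varepsilon$ is thus $\Theta(N^{k_*})$. The Jacobian of $V$ at a point can be computed from $O(N)$ queries. Hence gradient descent, its stochastic and Langevin variants, and the Gauss–Newton method all need $\Omega(N^{k_*-1})$ iterations to reach that quality.

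For finite $k_*$, part (b) bounds queries. It does not bound the running time of someone who already holds the key. The attack in (c) is not claimed to be efficient, and we do not determine how far beyond $q_*$ it gets.

#### 1.1.1 Results for particular families of encryptions

**Corollary 1.** *For the linear-quadratic family $L\le2$ and all $\mu,\sigma>0$, the largest value of $\mathbb Ep_N^2$ over estimators that know the key tends to $q_*$. It can be approached within any $\varepsilon>0$ in polynomial time. For $\Phi(u)=u^2/2$ and $\sigma^2=\hat\gamma$,*
$$q_*=\Big(\mu-\sqrt{(\mu-1)^2+2\hat\gamma}\Big)_+ .$$

So the threshold $\hat\gamma_c=\mu-\frac12$ of [1] applies to every eavesdropper. Below it the optimal quality $\sqrt{q_*}$ vanishes as $(\hat\gamma_c-\hat\gamma)^{1/2}$, whereas the exponent predicted in [1] for least squares is $3/4$.

Higher degrees give a staircase of exponents. For $\Phi(u)=u^3+\dots+u^L$ we have $q_*=0$. Put $\mu_2=\infty$ and
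$$\mu_k=\min_{0<m<1}\frac{m+\log(1-m)}{\log\big(1-(m^3+\dots+m^k)/S(0)\big)},\qquad 3\le k\le L.$$
Then $\mu_3>\dots>\mu_L$. By Eq. (3), obtaining any positive overlap costs of order $N^k$ queries for $\mu_k<\mu<\mu_{k-1}$, and is impossible for $\mu<\mu_L$. For $\Phi(u)=u^L$ with $L\ge3$, no attack with $o(N^L)$ queries obtains positive overlap, whatever the redundancy.

A purely quadratic map hides the signal only when $\sigma^2\ge(2\mu-1)\Phi(1)$. A better choice of $\Phi$ moves this threshold arbitrarily close to zero.

**Corollary 2.** *Given $\mu>1$ and $\gamma>0$, there is a polynomial $\Phi$ with two properties. If $\sigma^2\ge\gamma\Phi(1)$, every estimator that knows the key has $\mathbb Ep_N^2\to0$. As $\sigma\to0$, the limiting value of $\mathbb Ep_N^2$ attainable in polynomial time tends to $1$.*

#### 1.1.2 General remarks on the method

We first run a first-order decoder to its fixed point and condition on what it has read. Gaussian conditioning of this kind is due to Bolthausen [8] and to Bayati and Montanari [9]. Re-expanding a spherical model around an interior point follows Subag [10].

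The Taylor coefficients of $V$ at the decoder's output then form an explicit inference problem. We solve it by the Hamilton–Jacobi method of Mourrat [11]; see also [12]. The sign of $\Psi_k$ decides whether the coefficients of order at most $k$ locate the rest of the signal.

The main difficulty is that an attacker may probe the higher coefficients adaptively, polynomially many times. We handle this by combining two estimates.

1. As long as the queries have captured a squared length at most $\varepsilon$ of the higher-order signal, the remaining posterior overlap is at most $\exp(-c\varepsilon^{-1/3})$.
2. Capturing a squared length $\varepsilon$ with $o(N^{k+1})$ queries requires an overlap that is at least a power of $\varepsilon$, once a fixed weak side channel is added.

For small $\varepsilon$ the second event therefore almost never happens.

## 2 Reconstruction from first derivatives

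### 2.1 General setting

Let $\phi(x)=(\sqrt{c_l}\,x^{\otimes l})_{l\le L}$, and let $\mathcal H$ be the span of these vectors. Then $V(x)=A\phi(x)$, where $A$ is a standard Gaussian element of $\mathbb R^M\otimes\mathcal H$. We write $V'(x)$ for the Jacobian, $P_X$ for the orthogonal projection on $X$, and $\varphi_v$ for the density of $\mathcal N(0,vI)$.

Fix a subspace $X\subset\mathbb R^N$. For $x\in X$ and $u\perp X$ write $\phi(x+u)=\sum_j\phi_j(x,u)$, with $\phi_j$ homogeneous of degree $j$ in $u$. Expanding Eq. (1) gives
$$\phi_i(x,u)\cdot\phi_j(x',u')=\delta_{ij}\,\frac{\Phi^{(j)}(x\cdot x')}{j!}\,(u\cdot u')^j. \tag{5}$$
Thus $\mathcal H$ is the orthogonal sum of the spaces $\mathcal H_X^j$ spanned by the vectors $\phi_j(x,u)$.

Each $\phi_j(x,u)$ is a linear combination of $\phi(x+tu)$, $t=0,\dots,L$. So learning $A$ on an $n$-dimensional space spanned by such vectors costs at most $(L+1)n$ queries.

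Suppose that linear functionals of $A$ are read in succession, each chosen on the basis of $z$, a random seed and the earlier values. Call all of this the *record*. Let $A_1$ be the projection of $A$ on the span of the functionals read, and let $A_2=A-A_1$.

Take as reference measure the one under which $A$ is standard Gaussian and $z$ independently has Lebesgue measure. Under it, by induction on the number of readings, $A_2$ is standard Gaussian on the unread subspace given the record. Given $s$, the true law has density $\varphi_{\sigma^2}(z-A\phi(s))$ with respect to this measure. Two facts follow.

- **(G1)** The likelihood of the record given $s$ is the density at $z-A_1\phi(s)$ of the vector $A_2\phi(s)+b$, computed with $A_2$ standard Gaussian.
- **(G2)** Given $s$ and the record, $(A_2,b)$ is a Gaussian pair conditioned only on $A_2\phi(s)+b=z-A_1\phi(s)$. This remains true if the choice of functionals depends on $s$.

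### 2.2 Derivation of the recursion

For a subspace $X$ define
$$U=\operatorname{span}\big(z,V(X)\big),\qquad X^+=X+\operatorname{span}\{V'(x)^Ta:\ x\in X,\ a\in U\},$$
$$\mathcal R(X)=(\mathbb R^M\otimes\mathcal H_X^0)\oplus(U\otimes\mathcal H_X^1).$$

Call $X$ *admissible* if it has dimension $(\log N)^{O(1)}$ and is produced by reading only functionals that belong to $\mathcal R(X)$. We then read the first summand of $\mathcal R(X)$, which determines $U$, and next the second, which determines $X^+$. Let $\mathcal T$ be the resulting record. The spaces $U$ and $X^+$ have dimension $(\log N)^{O(1)}$, and $\mathcal R(X)\subset\mathcal R(X^+)$. Hence $X^+$ is again admissible.

Put $x=P_Xs$, $y=P_{X^+}s$, $q=|x|^2$ and $q^+=|y|^2$. Also put
$$\nu(q)=S(q)-(1-q)\Phi'(q)\ge\sigma^2,\qquad r=z-V(x)-P_UV'(x)(y-x)\in U .$$

**Lemma 1.** *Let $X$ be admissible. Given $\mathcal T$ and $y$, the vector $\omega=(s-y)/|s-y|$ is uniform on the unit sphere of $(X^+)^\perp$. For each $\varepsilon>0$, with probability at least $1-e^{-cN}$,*
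$$|q^+-f(q)|\le\varepsilon,\qquad \Big|\frac{|r|^2}{N\nu(q)^2}-\frac{\mu}{S(q)}\Big|\le\varepsilon. \tag{6}$$
*Moreover $\mathbb P(|r|^2>(C+t)N)\le e^{-ctN}$ for $t\ge0$.*

**Proof.** Run the same reading procedure in a model where $s$ is uniform on the sphere $|s|^2=1+\theta$ and the noise variance is $\sigma^2+\alpha$. Since $V'(x)^TU\subset X^+$, we have $z-A_1\phi(s)=r$. By Eq. (5), the covariance in (G1) is $S_{\theta\alpha}P_{U^\perp}+\nu_{\theta\alpha}P_U$, where
$$S_{\theta\alpha}=\sigma^2+\alpha+\Phi(1+\theta)-\Phi(q),\qquad \nu_{\theta\alpha}=S_{\theta\alpha}-(1+\theta-q)\Phi'(q).$$
The likelihood therefore depends on $s$ only through $y$, which proves the first claim.

Let $d=\dim X^+$ and $e=\dim U$. Up to a factor free of $(\theta,\alpha)$, the joint density of $(\mathcal T,y)$ is
$$\pi_{\theta\alpha}=(1+\theta)^{-\frac{N-2}2}(1+\theta-q^+)^{\frac{N-d-2}2}\,S_{\theta\alpha}^{-\frac{M-e}2}\,\nu_{\theta\alpha}^{-\frac e2}\exp\Big(-\frac{|r|^2}{2\nu_{\theta\alpha}}\Big).$$
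Put $\Lambda(\theta,\alpha)=\frac2N\log(\pi_{\theta\alpha}/\pi_{00})$. In the true model, Markov's inequality gives $\mathbb P(\Lambda(\theta,\alpha)>t)\le e^{-Nt/2}$ for each fixed $(\theta,\alpha)$.

The choice $(0,1)$ gives the tail bound on $|r|$. The choice $(1,0)$ shows that $1-q^+\ge c$ outside an event of exponentially small probability. When $|r|^2\le CN$ and $1-q^+\ge c$, the second derivatives of $\Lambda$ are bounded near the origin.

Now test the four points $(\pm\delta,0)$ and $(0,\pm\delta)$ with $t=\delta^2$. This shows that both first derivatives at the origin are $O(\delta)$, outside an event of exponentially small probability. Up to $o(1)$ they equal
$$\partial_\alpha\Lambda=\frac{|r|^2}{N\nu^2}-\frac\mu S,\qquad \partial_\theta\Lambda=\frac{q^+}{1-q^+}-\frac{|r|^2}{N\nu^2}\Phi'(q)+\Phi'(1)\,\partial_\alpha\Lambda .$$
Eq. (6) follows. ∎

### 2.3 The decoder: proof of part (a)

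**Starting space.** If $c_1>0$ or $q_*=0$, take $X_0=\{0\}$.

In the remaining case $c_1=0$ and $\mu>\mu_0(0)=S(0)/(2c_2)$. Consider the matrix
$$H=\frac1{|z|\sqrt{2c_2N}}\sum_iz_i\nabla^2V_i(0).$$
Given $s$, the vector $z$ is independent of the components of the Hessians orthogonal to $ss^T$. Hence $H=W+\vartheta_Nss^T$, where $W$ is a GOE matrix with limiting spectrum $[-2,2]$. By the law of large numbers, $\vartheta_N\to\vartheta=(\mu/\mu_0(0))^{1/2}>1$.

By [13], the top eigenvalue of $H$ tends to $\vartheta+1/\vartheta$, and its eigenvector has squared overlap with $s$ tending to $1-\vartheta^{-2}$. By interlacing, the other eigenvalues have modulus at most $2+o(1)$.

Let $K_i=\operatorname{span}(w,Hw,\dots,H^iw)$ for a uniformly random unit vector $w$. Take $X_0=K_i$ with $i=\lceil C\log N\rceil$. Convergence of the power method gives $|P_{X_0}s|^2\ge1-\vartheta^{-2}-o(1)$.

Each $K_i$ is admissible, and $K_{i+1}\subset K_i^+$. The map $f$ is nondecreasing, and $f(q_*+\delta)<q_*+\delta$ for small $\delta>0$. Lemma 1 and a union bound over $i$ therefore give $|P_{X_0}s|^2\le q_*+o(1)$.

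**Iteration.** In all cases put $X_{t+1}=X_t^+$, and take $X=X_T$. Since $f(q)>q$ on $(0,q_*)$, and $f(0)>0$ when $c_1>0$, Lemma 1 gives
$$q\to q_*,\qquad q^+\to q_* \tag{7}$$
in probability, as $N\to\infty$ and then $T\to\infty$. For fixed $T$ the construction uses $N(\log N)^{O(1)}$ queries and linear algebra in polynomial dimension.

**Locating $x$ inside $X$.** Set aside $M'=\lfloor\sqrt N\rfloor$ equations that are not used in building $X$. This does not change $\mu$. Let $A_i$ denote the rows of $A$. The average of $z_iP_{\mathcal H_X^0}A_i$ over these equations has mean $\phi(x)$. Its mean square error is at most $C\dim\mathcal H_X^0/M'$, which tends to zero.

Let $\hat x$ be a point of the unit ball of $X$ for which $\phi(\hat x)$ is within $o(1)$ of this average. Then $\hat x=x+o(1)$, or $\hat x=\pm x+o(1)$ if $\Phi$ is even.

When $q_*>0$ we have $c_1>0$ or $c_2>0$. Such a point is then found in polynomial time, either from the component of degree one, or from the top eigenpair of the component of degree two by trying both signs. The output $\hat x/|\hat x|$ has $p_N^2=q+o(1)$. When $q_*=0$ there is nothing to prove. This gives (a). ∎

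## 3 Analysis of attacks beyond the fixed point

In Sections 3.2–3.4 we take $X=X_T$ and keep the notation of Lemma 1. There $o(1)$ refers to the limit $N\to\infty$ followed by $T\to\infty$. For random quantities it means convergence in every $L^p$, $p<\infty$. Constants do not depend on $T$.

### 3.1 Information inequalities

Let a random vector $\mathsf X$ have density $Z$ with respect to the standard Gaussian measure. Put
$$\mathsf D(\mathsf X)=\mathbb E\log Z(\mathsf X),\qquad \mathcal I(\mathsf X)=\mathbb E|\nabla\log Z(\mathsf X)|^2.$$
Write $\mathsf D(\mathsf X\mid\mathcal G)$ for the average of $\mathsf D$ over the conditional laws given $\mathcal G$. It is nonnegative and obeys the chain rule. It is unchanged when independent standard Gaussian coordinates are appended. Conditioning on a further variable increases it by the conditional mutual information of that variable and $\mathsf X$.

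For a mixture of laws, $\nabla\log Z$ is the posterior mean of the corresponding gradients, so $\mathcal I$ is convex. We use the logarithmic Sobolev inequality [14] and the HWI inequality [15]:
$$\mathsf D(\mathsf X)\le\tfrac12\mathcal I(\mathsf X), \tag{8}$$
$$\mathsf D(\mathsf X)-\mathsf D(\mathsf X')\le\big(\mathbb E|\mathsf X-\mathsf X'|^2\big)^{1/2}\,\mathcal I(\mathsf X)^{1/2}\quad\text{for any coupling.} \tag{9}$$

Let $\Omega$ be a random unit vector, observed through $\mathsf Y_\lambda=\sqrt{\lambda N}\,\Omega+{}$independent standard Gaussian noise. Write $\langle\cdot\rangle$ for the posterior average given $(\mathcal G,\mathsf Y_\lambda)$, and use a prime for an independent posterior sample. The standard identities for this channel [16, 17] are
$$\frac{d}{d\lambda}\mathsf D(\mathsf Y_\lambda\mid\mathcal G)=\frac N2\,\mathbb E|\langle\Omega\rangle|^2,\qquad \frac d{d\lambda}\mathbb E|\langle\Omega\rangle|^2=N\,\mathbb E\|\operatorname{Cov}\Omega\|_F^2 . \tag{10}$$
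The posterior variance of $\Omega\cdot\Omega'$ is at most $3\|\operatorname{Cov}\Omega\|_F$. Hence
$$\int_0^a\mathbb E\operatorname{Var}(\Omega\cdot\Omega')\,d\lambda\le3\sqrt{a/N}. \tag{11}$$

### 3.2 The Taylor coefficients at the fixed point

The following auxiliary model is solved in Appendix A.

**Proposition 2.** *Let $\xi(t)=\sum_{j\ge1}\xi_jt^j$ and $\kappa(t)=\sum_{j\ge1}\kappa_jt^j$ be polynomials with nonnegative coefficients and $\xi(1)<1$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^N$. Put $v=(\sqrt{\xi_j}\,\omega^{\otimes j})_j$ and $\bar v=(\sqrt{\kappa_j}\,\omega^{\otimes j})_j$. Given $\omega$, let $\mathsf X$ consist of $M$ samples from $\mathcal N(0,I-vv^T)$ and one sample from $\mathcal N(\sqrt M\,\bar v,I)$, all independent. If $M/N\to\mu$, then*
$$\frac1N\mathsf D(\mathsf X)\to\frac12\max_{0\le t<1}\big[\mu\,\Xi(t)+t+\log(1-t)\big],\qquad \Xi=\kappa-\xi-\log(1-\xi).$$

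Put $u=s-x$. By Eq. (7), $u=\sqrt{1-q_*}\,\omega+o(1)$. Let $\mathcal E_j(x)$ be the span of the vectors $\phi_j(x,u')$, $u'\perp X$. By Eq. (5) we may identify it with the symmetric tensors of order $j$ on $X^\perp$, so that
$$\phi_j(x,u)=\big(\Phi^{(j)}(q)/j!\big)^{1/2}u^{\otimes j}.$$
If this coefficient vanishes, the block is absent and may be regarded as pure noise.

Let $\mathsf A_k(x)$ be the part of $A$ on $\mathcal E_1(x)\oplus\dots\oplus\mathcal E_k(x)$ that is not in the record $\mathcal T$. Except in Appendix A, from now on $\mathsf Y_\lambda$ denotes the channel of Section 3.1 with $\Omega=\omega^{\otimes2}$.

**Lemma 3.** *For $k\ge2$ and $\lambda\ge0$,*
$$\frac1N\mathsf D\big(\mathsf A_k(x),\mathsf Y_\lambda\mid\mathcal T,y\big)=\frac12\max_{0\le t<1}\big[\Psi_k\big(q_*+(1-q_*)t\big)+\lambda t^2\big]+o(1). \tag{12}$$
*If $\hat x$ is obtained from equations set aside as in Section 2.3, then also*
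$$\frac1N\mathsf D\big(\mathsf A_k(\hat x)\mid\mathcal T,\hat x\big)=\frac12\max\Psi_k+o(1). \tag{13}$$

**Proof.** Choose an orthonormal basis of $\mathbb R^M$ adapted to $U$, with first vector $r/|r|$. Let $w_1=\sum_{j=1}^k\phi_j(x,u)$ and $w_2=\sum_{j=2}^k\phi_j(x,u)$. By (G2), given $\mathcal T$ and $s$, the rows of $\mathsf A_k(x)$ in this basis are independent Gaussian vectors:

- the $M-e$ rows in $U^\perp$ have mean zero and covariance $I-w_1w_1^T/S(q)$;
- the $e$ rows in $U$ have covariance $I-w_2w_2^T/\nu(q)$; the first has mean $|r|w_2/\nu(q)$, and the others have mean zero.

We compare this with the model of Proposition 2 on $(X^+)^\perp$, with $M-e$ rows and
$$\xi_j=\frac{\Phi^{(j)}(q_*)(1-q_*)^j}{j!\,S(q_*)}\quad(1\le j\le k),\qquad \kappa(t)=\xi(t)-\xi_1t+\frac\lambda\mu t^2 .$$
Note that $\xi(1)\le1-\sigma^2/S(q_*)$. The last term of $\kappa$ accounts for $\mathsf Y_\lambda$. We pad this model with independent standard Gaussian coordinates, so that the two live on the same space.

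Couple the two models by using the same $\omega$ and the same underlying standard Gaussian vectors. By Eqs. (6) and (7), the means differ by $o(\sqrt N)$. The square roots of the covariances differ in Frobenius norm by $o(1)$ for each row in $U^\perp$, and by $O(1)$ for each of the $e=o(N)$ other rows. The mean square distance is therefore $o(N)$.

All covariances are bounded below, so by convexity both models have $\mathcal I\le C(N+|r|^2)$. Applying Eq. (9) in both directions shows that their values of $\mathsf D$ differ by $o(N)$.

Finally, $f(q_*)=q_*$ gives $\mu\xi_1=q_*$. With $m=q_*+(1-q_*)t$ we have $1-\xi(t)=S_k(m)/S(q_*)$. Hence
$$\mu\,\Xi(t)+t+\log(1-t)=\Psi_k(m)+\lambda t^2,$$
which proves Eq. (12).

For Eq. (13), note that the law of $\hat x$ given $(\mathcal T,s)$ depends on $s$ only through $x$. Thus $\omega$ is still uniform given $(\mathcal T,\hat x,y)$. The description of the rows holds with $w_1,w_2$ replaced by their projections on $\bigoplus_j\mathcal E_j(\hat x)$. The projection of $\phi_j(x,u)$ is $\phi_j(\hat x,u)+o(1)$. If $\Phi$ is even and $\hat x$ is closer to $-x$, we use $\phi_j(x,u)=\phi_j(-x,-u)$ and replace $\omega$ by $-\omega$. The same coupling now applies. ∎

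### 3.3 An attack with $O(N^{k_*})$ queries: proof of part (c)

Let $k=k_*$. Set aside two groups of $\lfloor\sqrt N\rfloor$ equations. Build $X$ from the remaining equations, and find $\hat x$ from the first group. Learn $\mathsf A_k(\hat x)$, which takes $O(N^k)$ queries. Then draw $s'$ from the posterior of $s$ given $(\mathcal T,\hat x,\mathsf A_k(\hat x))$, and put $u'=s'-P_Xs'$.

Work in a basis adapted to $U$. Given $s$, the $i$-th row $a$ of $\mathsf A_k(\hat x)$ has density
$$\varphi_{\varsigma-|w|^2}(r_i-a\cdot w)/\varphi_\varsigma(r_i)$$
with respect to the standard Gaussian measure. Here $w$ is the projection of $w_1$ or $w_2$, and $\varsigma$ is $S(q)$ or $\nu(q)$ respectively. In both cases $\varsigma-|w|^2\ge\sigma^2$.

The logarithmic gradient of this density is $\beta_iw$, where $\beta_i$ is Gaussian with mean $r_i/\varsigma$ and bounded variance. So $\mathbb E|\beta|^4\le CN^2$. By Eq. (5), the vectors $w,w'$ belonging to $s,s'$ satisfy $|w\cdot w'|\le C|u\cdot u'|$. Eq. (8) now gives
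$$\mathsf D\big(\mathsf A_k(\hat x)\mid\mathcal T,\hat x\big)\le C\,\mathbb E\big[|\beta|\,|\beta'|\,|u\cdot u'|\big]\le CN\big(\mathbb E(u\cdot u')^2\big)^{1/2}.$$

Since $\max\Psi_k>0$, Eq. (13) implies $\mathbb E(u\cdot u')^2\ge c-o(1)$ with $c>0$. The space $X'=X+\mathbb Rs'$ therefore satisfies
$$\mathbb E|P_{X'}s|^2\ge\mathbb Eq+\mathbb E(u\cdot u')^2\ge q_*+c-o(1).$$
Fix $T$ large. Use the second group of equations to locate $P_{X'}s$ up to sign, as in Section 2.3, and output its direction. This gives $p_N^2=|P_{X'}s|^2+o(1)$. ∎

### 3.4 Attacks with $o(N^{k_*})$ queries: proof of part (b)

We need the following lemma, proved in Appendix B.

**Lemma 4.** *Fix $\lambda_0>0$. For a random unit vector $\omega\in\mathbb R^N$ and a $\sigma$-field $\mathcal G$, put $\Delta(\mathcal G)=\mathsf D(\mathsf Y_{\lambda_0}\mid\mathcal G)/N$.*

*(i) If $w$ is $\mathcal G$-measurable and $|w|\le1$, then $\mathbb E|w\cdot\omega|\le C\Delta(\mathcal G)^{1/4}$.*

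*(ii) For each $j\ge1$ there are $C_j,\gamma_j>0$ such that every $\mathcal G$-measurable operator $0\preceq B\preceq I$ on $(\mathbb R^N)^{\otimes j}$ satisfies*
$$\mathbb E\,\omega^{\otimes j}\cdot B\omega^{\otimes j}\le C_j\delta^{\gamma_j},\qquad \delta=\Delta(\mathcal G)+N^{-j}\,\mathbb E\operatorname{Tr}B+N^{-1}.$$

Let $k=k_*-1$, or $k=\max(L,2)$ if $k_*=\infty$. Section 3.5 shows that $k\ge2$, $\Psi_k'(q_*)=0$ and $\Psi_k''(q_*)<0$. Also $\Psi_k<0$ on $(q_*,1)$, and $\Psi_k$ tends to $-\infty$ at $1$. So there is $\lambda_0>0$ such that the maximum in Eq. (12) is zero for all $\lambda\le2\lambda_0$.

**Step 1: information given for free.** Let $\mathcal E=\bigoplus_{j>k}\mathcal E_j(x)$. Give the attacker the $\sigma$-field $\mathcal B$ generated by $\mathcal T$, $y$, the restriction of $A$ to $\mathcal E^\perp$, and its own random seed. By (G2), $\mathcal B$ consists of $(\mathcal T,y,\mathsf A_k(x))$ and independent noise. Eq. (12) and the chain rule give
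$$\mathsf D(\mathsf Y_\lambda\mid\mathcal B)=o(N)\qquad\text{uniformly for }\lambda\le2\lambda_0. \tag{14}$$
Any unit vector $\hat s$ satisfies
$$p_N^2\le q^++3|\hat s\cdot\omega|. \tag{15}$$

If $k_*=\infty$, then $\mathcal E=\{0\}$ and $\mathcal B$ contains the whole key. Eqs. (14) and (15) with Lemma 4(i) finish the proof in this case.

Otherwise let the attack make $K=o(N^{k+1})$ queries. Only the component of $\phi(x_i)$ in $\mathcal E$ gives new information. By Gram–Schmidt we may assume that the attack adaptively chooses orthonormal vectors $\psi_1,\dots,\psi_K\in\mathcal E$ and receives $a_i=A\psi_i$. Put $g=P_{\mathcal E}\phi(s)$ and $\theta_i=\psi_i\cdot g$. Define
$$r_0=z-A(\phi(s)-g),\quad \nu_0=\sigma^2+|g|^2,\qquad r_i=r_{i-1}-\theta_ia_i,\quad \nu_i=\nu_{i-1}-\theta_i^2 .$$

By (G2), given $s$, $\mathcal B$ and the earlier answers, $a_i$ has density
$$\varphi_{\nu_i}(r_i)/\varphi_{\nu_{i-1}}(r_{i-1}) \tag{16}$$
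with respect to the standard Gaussian measure. Its logarithmic gradient is $\theta_i\rho_i$, where
$$\rho_i=r_i/\nu_i=\sigma^{-2}\,\mathbb E[\,b\mid s,\mathcal B,a_1,\dots,a_i]. \tag{17}$$
In particular $(\rho_i)$ is a martingale.

**Step 2: switching the signal off.** Fix $\varepsilon>0$. Let $\tau$ be the first $i$ with $\theta_1^2+\dots+\theta_i^2>\varepsilon$, or $K+1$ if there is none. Given $s$, the event $\{\tau=i\}$ is decided before $a_i$ is drawn.

Define a modified experiment by replacing $\theta_i$ with $\tilde\theta_i=\theta_i1_{\{i<\tau\}}$ in the recursions and in Eq. (16). From time $\tau$ on, the answers are pure noise. The two experiments can be coupled so that they agree on $\{\tau>K\}$. We now work in the modified one.

There $(\rho_i)$ is the martingale (17) stopped at time $\tau-1$. Jensen's inequality, applied to the convex function $(|\cdot|^2-CN/2)_+$, shows that $\rho=\rho_K$ satisfies
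$$\mathbb E|\rho|^21_{\{|\rho|^2>CN\}}=o(1) \tag{18}$$
for a large constant $C$.

Let $\mathsf a=(a_1,\dots,a_K)$, $\mathcal G=\sigma(\mathcal B,\mathsf a,\tau)$ and $G(\lambda)=\mathsf D(\mathsf Y_\lambda\mid\mathcal G)/N$. Conditioning on $\tau$ adds at most $\log(K+1)$. Using the chain rule in both orders, and then Eq. (14), we get
$$NG(\lambda)\le\log(K+1)+\mathsf D(\mathsf Y_\lambda,\mathsf a\mid\mathcal B)=\mathsf D(\mathsf a\mid\mathcal B,\mathsf Y_\lambda)+o(N). \tag{19}$$

**Step 3: a differential inequality.** Apply Eq. (8) to each answer in turn:
$$\mathsf D(\mathsf a\mid\mathcal B,\mathsf Y_\lambda)\le\frac12\sum_i\mathbb E\,\big|\mathbb E[\tilde\theta_i\rho_i\mid\mathcal B,\mathsf Y_\lambda,a_1,\dots,a_i]\big|^2 .$$
The martingale property allows us to replace $\rho_i$ by $\rho$. By Jensen's inequality we may then enlarge the conditioning to $(\mathcal G,\mathsf Y_\lambda)$.

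Let $\Pi$ be the projection on the span of $\psi_1,\dots,\psi_{\tau-1}$. It is $\mathcal G$-measurable, and we obtain
$$\mathsf D(\mathsf a\mid\mathcal B,\mathsf Y_\lambda)\le\tfrac12\,\mathbb E\,\|\langle\rho\otimes\Pi g\rangle\|^2 .$$

By Eq. (18) we may replace $\rho$ by $\rho1_{\{|\rho|^2\le CN\}}$, at the cost of a factor $2$ and an error $o(1)$. The squared norm then has two bounds.

- Since $|\Pi g|^2\le\varepsilon$, it is at most $CN\varepsilon$.
- Dropping $\Pi$, it is at most $\langle(\rho\cdot\rho')(g\cdot g')\rangle\le CN\langle|g\cdot g'|\rangle$.

Put $R=\omega\cdot\omega'$. Because $k\ge2$, Eq. (5) gives $|g\cdot g'|\le C|u\cdot u'|^3\le C|R|^3+o(1)$. Furthermore
$$\langle|R|^3\rangle\le\langle R^2\rangle^{3/2}+2\operatorname{Var}(R^2)^{1/2},\qquad \min\big(\varepsilon,\langle R^2\rangle^{3/2}\big)\le\varepsilon^{1/3}\langle R^2\rangle .$$
By Eq. (10), $\mathbb E\langle R^2\rangle=2G'(\lambda)$. Eq. (11) controls the variance term. Inserting these bounds in Eq. (19) gives
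$$G(\lambda)\le\eta\,G'(\lambda)+\mathrm{err}(\lambda),\qquad \eta=C\varepsilon^{1/3},\qquad \int_0^{2\lambda_0}|\mathrm{err}(\lambda)|\,d\lambda=o(1).$$

Integrate the derivative of $e^{-\lambda/\eta}G(\lambda)$ from $\lambda_0$ to $2\lambda_0$, and use $G(2\lambda_0)\le\lambda_0$. This yields
$$\Delta(\mathcal G)=G(\lambda_0)\le\lambda_0\,e^{-c\varepsilon^{-1/3}}+o(1). \tag{20}$$

**Step 4: the signal is rarely switched off.** Let $\Pi_K$ be the projection on the span of all the $\psi_i$. Let $B_j$ be its compression to the tensors of order $j$. For $j>k$ we have $0\preceq B_j\preceq I$ and $\operatorname{Tr}B_j\le K=o(N^j)$. Also
$$|\Pi_Kg|^2\le C\sum_{k<j\le L}\omega^{\otimes j}\cdot B_j\omega^{\otimes j}+o(1).$$
The event $\{\tau\le K\}$ is the event $\{|\Pi_Kg|^2>\varepsilon\}$. Lemma 4(ii), Eq. (20) and Markov's inequality give
$$\mathbb P(\tau\le K)\le C\varepsilon^{-1}e^{-c\varepsilon^{-1/3}}+o(1).$$

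In the modified experiment the output $\hat s$ is $\mathcal G$-measurable, so Lemma 4(i) and Eq. (15) bound its quality. By the coupling, the original attack satisfies
$$\mathbb Ep_N^2\le q_*+C\varepsilon^{-1}e^{-c\varepsilon^{-1/3}}+o(1).$$
Letting $\varepsilon\to0$ proves (b). ∎

### 3.5 The variational problem and the corollaries

**The exponent is at least three.** We have
$$\Psi_L'(m)=\frac m{1-m}\Big(\frac\mu{\mu_0(m)}-1\Big).$$
For noncritical $\mu$ this gives $\Psi_L'(q_*)=0$ and $\Psi_L''(q_*)<0$. These two derivatives are the same for every $\Psi_k$ with $k\ge2$.

Next,
$$\Psi_2'(m)=-\frac{P(m)}{(1-m)S_2(m)},\qquad P(m)=mS_2(m)+\mu(1-m)S_2'(m).$$
The polynomial $P$ has degree at most three, its cubic coefficient is nonpositive, and $P(q_*)=0$. So $P(m)/(m-q_*)$ is concave. It is positive at $q_*$ because $\Psi_2''(q_*)<0$. It is positive at $1$ because $S_2(1)\ge\sigma^2$. Hence $\Psi_1\le\Psi_2<0$ on $(q_*,1)$, and $k_*\ge3$.

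**The exceptional set.** Near a noncritical $\mu$, the point $q_*$ is a smooth nondecreasing function of $\mu$. For fixed $m>q_*$, using $f(q_*)=q_*$,
$$\frac{d\Psi_k(m)}{d\mu}=\log\frac{S(q_*)}{S_k(m)}+\frac{dq_*}{d\mu}\,\frac{\mu\,\Phi^{(k+1)}(q_*)(m-q_*)^k}{k!\,S_k(m)}.$$
This is positive whenever $\Psi_k(m)=0$. So each $\mu$ at which $\Psi_k$ attains the maximum value zero in $(q_*,1)$ is the left endpoint of an interval free of such values. There are at most countably many of them for each $k$. This completes the proof of the Theorem. ∎

**Proof of Corollary 1.** For $L\le2$,
$$\mu_0(q)=\frac{q}{c_1+2c_2q}\Big(\frac{\sigma^2}{1-q}+c_1+c_2(1+q)\Big)$$
has positive derivative on $(0,1)$. So every $\mu\ne\mu_0(0)$ is noncritical and has $k_*=\infty$, and the Theorem applies. At $\mu=\mu_0(0)$ we have $q_*=0$. The claim then follows by supplying extra equations, since $q_*$ is continuous in $\mu$. Solving $\mu_0(q)=\mu$ gives the explicit formula. ∎

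**Proof of Corollary 2.** We choose $\Phi$ so that the recursion is nearly marginal everywhere, as is done for degree distributions of erasure codes [18].

Take $\beta$ with $\max(1,\mu/(1+\gamma))<\beta<\mu$, and write
$$\chi(u)=\big(e^u(1-u)\big)^{1/\beta}=1-\sum_{l\ge2}c_lu^l .$$
Both $1-e^u(1-u)$ and $1-(1-w)^{1/\beta}$ have nonnegative Taylor coefficients. Hence $c_l\ge0$, and $\sum_lc_l=1$. Let $\Phi(u)=\sum_{l\le L}c_lu^l$, with $L$ so large that
$$\beta(1+c_L)<\mu<\beta(1+\gamma)\Phi(1).$$

Put $t_j=\sum_{l>j}c_l$. The identity $\beta(1-u)\chi'=-u\chi$ gives
$$\frac{\beta\Phi'(u)}u=\sum_{j\le L-2}t_ju^j\ge1,\qquad \frac{\Phi(1)-\Phi(u)}{1-u}\le\sum_{j\le L-2}t_ju^j+c_L .$$
Thus $\mu_0(u)\le\beta\big(1+c_L+\sigma^2/(1-u)\big)$, and $q_*\to1$ as $\sigma\to0$. Part (a) gives the second property. If $\mu$ is critical, we first discard a small fraction of the equations.

If $\sigma^2\ge\gamma\Phi(1)$, then $\mu_0(0)=\beta S(0)>\mu$. So $q_*=0$ and $S(0)>1$. The inequality of the arithmetic and geometric means gives
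$$1-\Phi/S(0)\ge1-(1-\chi)/S(0)\ge\chi^{1/S(0)}.$$
Therefore
$$\Psi_L(m)\le\Big(1-\frac\mu{\beta S(0)}\Big)\big(m+\log(1-m)\big)<0\qquad(0<m<1).$$
Hence $k_*=\infty$, and part (b) gives the first property. ∎

## Appendix A: Proof of Proposition 2

The last sample is equivalent to $M$ independent samples from $\mathcal N(\bar v,I)$, since their sum is a sufficient statistic. We may thus regard the data as $M$ conditionally independent rows $(a,\bar a)$. Each row has density
$$\ell(\omega)=\frac{\varphi_{1-\xi(1)}(a\cdot v)}{\varphi_1(0)}\;e^{\bar a\cdot\bar v-\kappa(1)/2}$$
with respect to the standard Gaussian measure.

Add the channel of Section 3.1 with $\Omega=\omega$ and parameter $h\ge0$. Let $NF_N(\mu,h)$ be the value of $\mathsf D$ for $\lfloor\mu N\rfloor$ rows together with this channel. Each row adds at most $\Xi(1)/2$. By Eq. (10), $F_N$ is convex in $h$, with $0\le2\partial_hF_N\le1$.

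So every subsequence of $F_N$ has a further subsequence converging locally uniformly to a Lipschitz function $F$ that is convex in $h$. Comparing $\sqrt N\omega$ with a standard Gaussian vector by Eq. (9) gives
$$F(0,h)=\tfrac12\big(h-\log(1+h)\big).$$

**Concentration of the overlap.** Fix $\mu$. Let $Z_h$ be the density of all the data, and put $Q_h=|\langle\omega\rangle|^2$. Given $\omega$, the data are Gaussian with covariance at most $I$. By rotational invariance, the law of $\log Z_h$ does not depend on $\omega$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}\log Z_h\le\mathcal I\le CN$ for bounded $h$.

Realize the channels for all $h$ by one Brownian motion with drift proportional to $\omega$. Then $\langle\omega\rangle$ is a martingale in $h$. By Itô's formula,
$$\log Z_{h+\delta}-\log Z_h=\frac N2\int_h^{h+\delta}Q_{h'}\,dh'+\text{a martingale increment of variance at most }N\delta .$$
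So the integral has variance $O(1/N)$. The martingale property also gives
$$\mathbb E|Q_{h'}-Q_h|\le2\big(\mathbb EQ_{h'}-\mathbb EQ_h\big)^{1/2}\qquad(h'>h).$$

Recall that $\mathbb EQ_h=2\partial_hF_N$. Let $N\to\infty$ and then $\delta\to0$. By convexity, $Q_h\to2\partial_hF$ in probability at every $h>0$ where $F(\mu,\cdot)$ is differentiable. Together with Eq. (11), this shows that $\mathbb E\langle(\omega\cdot\omega'-2\partial_hF)^2\rangle\to0$ in $L^1_{\rm loc}(dh)$.

**Adding one row.** A new row increases $\mathsf D$ by $\mathbb E\langle\ell\rangle\log\langle\ell\rangle$, where the row is now taken standard Gaussian and independent of the data. All moments of $\ell$ are bounded uniformly in $N$. Hence we may replace $\langle\ell\rangle$ by the average of $\ell$ over $n$ posterior samples, with an error that tends to zero as $n\to\infty$, uniformly in $N$. For fixed $n$, the resulting Gaussian expectation is a continuous function of the overlaps of the samples.

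Suppose that all overlaps equal $t$. As $n\to\infty$, the average tends to the density of $\mathcal N(0,1-\xi(t))\otimes\mathcal N(\sqrt{\kappa(t)},1)$ with respect to the standard Gaussian measure on $\mathbb R^2$, evaluated at a standard Gaussian point. The corresponding value of $\mathsf D$ is $\Xi(t)/2$. Summing over rows and integrating in $h$, we obtain by dominated convergence
$$\partial_\mu F=\tfrac12\,\Xi(2\partial_hF)\quad\text{almost everywhere.}$$

**Solving the equation.** The function
$$\bar F(\mu,h)=\tfrac12\max_{0\le t<1}\big[\mu\,\Xi(t)+ht+t+\log(1-t)\big]$$
is Lipschitz and convex. It has the same initial value as $F$, and it solves the same equation wherever it is differentiable. We finish with the classical uniqueness argument [19].

The difference $w=F-\bar F$ satisfies $\partial_\mu|w|=\beta\,\partial_h|w|$ almost everywhere, where
$$\beta=\int_0^1\Xi'\big(2\theta\,\partial_hF+2(1-\theta)\,\partial_h\bar F\big)\,d\theta .$$
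The power series of $\Xi$ has nonnegative coefficients. So $0\le\beta\le\bar\beta:=\Xi'(1)$, and $\beta$ is nondecreasing in $h$. For $H>\bar\beta\mu$, integration by parts gives
$$\frac d{d\mu}\int_0^{H-\bar\beta\mu}|w|\,dh\le-\int_0^{H-\bar\beta\mu}|w|\,d\beta\le0 .$$
Thus $F=\bar F$. Setting $h=0$ proves the proposition. ∎

## Appendix B: Proof of Lemma 4

(i) By Eq. (10), $\Delta(\mathcal G)\ge\frac{\lambda_0}2\,\mathbb E\|\mathbb E[\omega^{\otimes2}\mid\mathcal G]\|^2$. Hence $\mathbb E(w\cdot\omega)^2\le(2\Delta(\mathcal G)/\lambda_0)^{1/2}$, and the claim follows.

(ii) We may assume $\delta\le1$. The idea, in the spirit of Maurey's empirical method, is to replace one factor $\omega$ by an unbiased copy that carries little information.Put $h=\sqrt\delta$ and $\tilde\omega=\omega+\zeta/\sqrt{hN}$, with $\zeta$ an independent standard Gaussian vector. The mutual information of $\omega$ and $\tilde\omega$ given $\mathcal G$ is at most $hN/2$. So $\tilde{\mathcal G}=\sigma(\mathcal G,\tilde\omega)$ satisfies $\Delta(\tilde{\mathcal G})\le2\sqrt\delta$.

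*The case $j=1$.* We have $\mathbb E|B\tilde\omega-B\omega|^2\le\mathbb E\operatorname{Tr}B/(hN)\le\sqrt\delta$. Let $w$ be the point of the unit ball nearest to $B\tilde\omega$. Since $|B\omega|\le1$, the same bound holds for $\mathbb E|w-B\omega|^2$. Part (i), applied with $\tilde{\mathcal G}$, gives
$$\mathbb E\,\omega\cdot B\omega\le\mathbb E|w\cdot\omega|+\delta^{1/4}\le C\delta^{1/8}.$$

*The case $j\ge2$.* We use induction on $j$. For $a\in\mathbb R^N$ define a linear map $\Gamma_a$ on tensors of order $j-1$ by $\Gamma_a\psi=B(\psi\otimes a)$.

The vector $\Gamma_a^T\omega^{\otimes j}$ is the contraction of $B\omega^{\otimes j}$ with $a$ in the last slot, and $|B\omega^{\otimes j}|\le1$. Therefore
$$|\Gamma_\omega^T\omega^{\otimes j}|\le1,\qquad \mathbb E\big|(\Gamma_{\tilde\omega}-\Gamma_\omega)^T\omega^{\otimes j}\big|^2\le\frac1{hN}\le\sqrt\delta. \tag{21}$$

Let $B_1$ be $N^{1-j}$ times the partial trace of $B$ over the first $j-1$ slots. Then $0\preceq B_1\preceq I$ and $\mathbb E\operatorname{Tr}B_1\le\delta N$. Since $B^2\preceq B$, we have $\|\Gamma_a\|_F^2\le N^{j-1}\,a\cdot B_1a$. The case $j=1$ gives
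$$N^{1-j}\,\mathbb E\|\Gamma_{\tilde\omega}\|_F^2\le\mathbb E\,\omega\cdot B_1\omega+\delta/h\le C\delta^{1/8}.$$

Let $P$ be the projection on the right singular vectors of $\Gamma_{\tilde\omega}$ with singular values at least $\delta^{1/32}$. It is $\tilde{\mathcal G}$-measurable, and
$$N^{1-j}\,\mathbb E\operatorname{Tr}P\le C\delta^{1/16},\qquad \|(I-P)\Gamma_{\tilde\omega}^T\|\le\delta^{1/32}.$$

Now write $\omega^{\otimes j}\cdot B\omega^{\otimes j}=\omega^{\otimes(j-1)}\cdot\Gamma_\omega^T\omega^{\otimes j}$, and split this product using $P$ and $I-P$. By Eq. (21),
$$\mathbb E\,\omega^{\otimes j}\cdot B\omega^{\otimes j}\le\mathbb E|P\omega^{\otimes(j-1)}|+\delta^{1/32}+\delta^{1/4}.$$
By the induction hypothesis for $P$ and $\tilde{\mathcal G}$, the first term is at most $C\delta^{\gamma_{j-1}/32}$. ∎
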